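# The Price of Realized Fairness in Online Allocation of Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Hajiesmaili allocate $C$ reusable units, each held for at most $d$ slots, over an unknown horizon so as to maximize the smallest expected utility. Their competitive ratio is $1-O(\sqrt{\log C/C})$, and it is $1$ when $C\ge d$. Their analysis also controls the utilities realized on the sample path. This paper asks how far that stronger guarantee can be improved. For known distributions and a fixed number $I\ge2$ of utility types, we show that the worst-case regret of the realized minimum utility, over all horizons up to $T$ and against the best long-run value of a feasible policy, is
$$\tilde\Theta\big(\min\{T/\sqrt C,\ \sqrt{dT}\}\big).$$
This holds when $d\ge(1+\varepsilon)C$, $T\ge C^{3/2}$, and $C$ exceeds a large multiple of $\log^5T$. Consequently, over all systems with $d\le\rho C$, the regret jumps from $\Theta(\sqrt T)$ for $\rho\le1$ to $\tilde\Theta(T^{3/4})$ for every fixed $\rho>1$. The hard instance has one request type and two actions. On it, fairness in expectation and realized fairness at a known horizon both have regret at most $1$.

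**Key words:** Resource allocation, Fairness, Lower bounds

## 1 Introduction

Systems that lend out reusable resources, such as servers or hospital beds, are often judged on several metrics at once. Liu and Hajiesmaili [9] model this as max-min fair allocation over an unknown horizon. Their algorithm, ED-PWU, has competitive ratio $1-O(\sqrt{\log C/C})$ against the optimal policy, with a cumulative additive loss of order $T^{2/3}$. The ratio becomes $1$ once the capacity $C$ reaches the maximum usage duration $d$.

Their objective is the minimum of the *expected* utilities. A policy can do well on this objective and be unfair on every run: it can toss one coin at the start and favor one metric forever. ED-PWU does not work this way. Its analysis bounds the *realized* utility of every type with high probability [9, Theorem 1] and takes expectations only at the end. The realized guarantee is the one that an operator of a single system needs.

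It is natural to hope that this guarantee extends to ratio $1$ for every capacity. The benchmark is itself a feasible policy, so it also suffers from blocking, and the only extra cost might be $O(\sqrt T)$ sampling noise. We show that this fails, even when there is nothing to learn.

**Contributions.** Regret below refers to the realized minimum utility at all horizons up to $T$.

► *Lower bound.* Suppose that $d\ge(1+\varepsilon)C$, $T\ge C^{3/2}$ and $C\ge c'\log^5T$, for a constant $c'=c'(\varepsilon)$. We construct an instance on which every policy has regret $\Omega(\min\{T/\sqrt C,\sqrt{dT}\}/\log^2T)$ (Theorem 1). Either of its two actions, used alone, almost never blocks. Using them together in the fair proportion does block, and so does alternating between them.

► *Matching upper bound.* For known distributions and a fixed number of utility types, one horizon-free policy attains this rate up to logarithmic factors (Theorem 2). It needs no mixing assumption, but it is not computationally efficient.

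► *Consequences.* The threshold $C\ge d$ of [9] is sharp for realized fairness. Over systems with $d\le\rho C$ and known distributions, the regret exponent is $1/2$ for $\rho\le1$ and $3/4$ for fixed $\rho>1$ (Corollary 1). Moreover, in the range above, improving the ratio of [9] by more than logarithmic factors raises the best additive term at $T=Cd$ from $O(\sqrt T)$ to $\tilde\Omega(\sqrt{dT})$ (Corollary 2).

These results concern realized fairness. They give no lower bound for the minimum of expected utilities.

## 2 Related Works

### 2.1 Reusable Resource Allocation

For one utility and known distributions, Feng, Niazadeh and Saberi [7] obtain the ratio $1-O(\sqrt{\log C/C})$ by randomly discarding the proposals of a linear program. Aminian, Niazadeh and Nuti [1] obtain $1-\sqrt{2/(\pi C)}+O(1/C)$ for Poisson arrivals. Faw et al. [6] study learning with a single unit. Zhang and Cheung [11] and Liu and Hajiesmaili [9] treat max-min objectives.

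These guarantees are proved through fluid relaxations. A gap between a relaxation and the optimal policy does not limit what can be achieved against the optimal policy. In our instance the two values differ by at most $T^{-2}$, so the loss has a different source.

### 2.2 Fairness on the Sample Path

For non-reusable resources with known distribution and horizon, Balseiro and Xia [3] obtain $O(1)$ regret for the realized minimum against the hindsight optimum. Brázdil et al. [4] compare expected and sample-path objectives in Markov decision processes (MDPs) with several mean payoffs.

The closest earlier lower bound is due to Cheung [5]. In a star-shaped MDP whose rewarding states are far apart, he shows that a policy must trade imbalance against travel time. He also proves $\tilde O(\sqrt T)$ regret for smooth objectives in communicating MDPs. The last step of our lower bound is this trade-off. The difficulty here is that no travel time is built into the model, since every action is available whenever a unit is free. We have to show that a switching cost arises anyway, for every adaptive policy.

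We borrow four further ideas:

- The traffic mixes that a link can carry with small loss need not form a convex set, as is known from the theory of effective bandwidths [8].
- A non-minimum-phase zero prevents a controller from cancelling noise [2].
- A policy can start from a simulated stationary state, as in [1].
- The variance of a stationary sum can be decomposed over dyadic scales, as in [10].

## 3 System Model and Motivating Application

### 3.1 Problem formulation

We use the model of [9], writing $d$ for $d_{\max}$ and $I$ for the number of utility types. One request arrives in each slot $t=1,2,\dots$. Its type $j$ is drawn independently from a finite set with probabilities $p_j$. The controller either rejects it or, if one of the $C$ units is free, chooses an action $k$ from a finite set.

The action yields a utility vector in $[-1,1]^I$ and a duration $D\in\{1,\dots,d\}$. These are drawn afresh from a law depending on $(j,k)$ and are then revealed. The resulting *job* holds a unit in slots $t,\dots,t+D-1$. A rejection yields zero utility. The system starts empty.

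Let $Y_i(t)$ be the total type-$i$ utility in the first $t$ slots. The benchmark of [9] and its long-run value are
$$\mathrm{OPT}^*(T)=\sup_\pi\min_i\frac{\mathbf E\,Y_i(T)}{T},\qquad \mathrm{OPT}^\infty=\limsup_{T\to\infty}\mathrm{OPT}^*(T),$$
where $\pi$ ranges over non-anticipatory policies that know the distributions.

**Objective.** The *realized regret* of a policy is
$$\mathrm{Reg}(T)=\max_{t\le T}\Big\{t\cdot\mathrm{OPT}^\infty-\mathbf E\big[\min_iY_i(t)\big]\Big\}.$$
The maximum over $t$ expresses that the horizon is unknown. In the lower bound, the policy may know the distributions and the upper limit $T$. The bound therefore also applies to learning policies.

### 3.2 Motivating example

An inference provider can serve a query in a fixed-length mode or in a variable-length mode. The two modes score differently on quality and on energy, and the provider may be audited on both at any time. Interleaving the modes keeps the scores balanced but can overload the servers. Running one mode for long stretches avoids overload, but the scores are then unbalanced at most audits.

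## 4 Construction and Algorithm

### 4.1 Preliminaries

Let $r_{i,j,k}$ and $d_{j,k}$ be the mean utilities and durations. The steady-state program of [9] is
$$\lambda^*=\max_{x\ge0}\Big\{\min_i\sum_{j,k}p_jr_{i,j,k}x_{j,k}\ :\ \sum_{j,k}p_jd_{j,k}x_{j,k}\le C,\ \ \sum_kx_{j,k}\le1\ \ \forall j\Big\}.$$
Lemma 1 of [9] gives $\mathrm{OPT}^*(T)\le\lambda^*+d/T$.

**Lemma 1.** *There is a policy $\pi^\circ$ whose utility vectors, starting from an empty system, form a stationary sequence with mean $\mu$, where $\min_i\mu_i\ge\mathrm{OPT}^\infty$. Moreover, $0\le\mathrm{OPT}^\infty\le\lambda^*$, and $\mathrm{OPT}^\infty\le\mathrm{OPT}^*(T)\le\mathrm{OPT}^\infty+d/T$ for all $T$.*

Thus our lower bound also holds against $\mathrm{OPT}^*(t)$. Our upper bound holds against it with an extra term $d$.

### 4.2 The hard instance

Fix $\varepsilon\in(0,1/3]$ and put $\Lambda=\ln T$. Throughout the lower bound, hidden constants depend only on $\varepsilon$. We assume
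$$T\ge\max\{3,C^{3/2}\},\qquad C\ge c'\Lambda^5,\qquad d\ge(1+\varepsilon)C, \tag{1}$$
where $c'=c'(\varepsilon)$ is large. This makes $C$, $T$ and $\Lambda$ large as well. Define
$$\Delta=\lfloor\varepsilon C\rfloor,\quad h=\Big\lfloor\frac{d-C}{\Delta}\Big\rfloor,\quad \gamma=\frac{20}{\varepsilon}\sqrt{\frac\Lambda C},\quad A=\frac1{2000\gamma},\quad m=\Big\lfloor\frac{A^2}{10\Lambda}\Big\rfloor,\quad \theta=\frac m{5000\Delta}.$$
Then $h\ge1$, $\gamma\le1/4$, $A\ge1$ and $\theta<1$. Also
$$hC=\Theta(d),\qquad m=\Theta(C/\Lambda^2),\qquad\theta=\Theta(\Lambda^{-2}),\qquad \sqrt{C\Lambda}=O(m/\sqrt{c'}). \tag{2}$$

Let $q=1/(2(1+\gamma)h+1)$ and $p=(1+\gamma)hq$. Then $2p+q=1$, $\frac13\le p\le\frac12$ and $\frac1{5h}\le q\le\frac1{2h}$. There is one request type, and there are two actions.

| Action | Utility vector | Duration |
|---|---|---|
| F (fixed) | $\big(\frac{1-\theta}2,\frac{1+\theta}2\big)$ | $C$ |
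| V (variable) | $\big(1-\frac\theta2,\frac\theta2\big)$ | $C-2\Delta$ with probability $p$ (*short*); $C+\Delta$ with probability $p$ (*medium*); $C+h\Delta$ with probability $q$ (*long*) |

When $h=1$, medium and long are two labels for the same duration.

Let $N(t)$ count the V-jobs and $L(t)$ the rejections in the first $t$ slots. Then $Y_1+Y_2=t-L$ and $Y_1-Y_2=N-\theta(t-L)$. Hence
$$\mathrm{Gap}(t):=\frac t2-\min_iY_i(t)=\frac{L+|N-\theta(t-L)|}2\ \ge\ \frac12\max\big\{L(t),\,|N(t)-\theta t|\big\}. \tag{3}$$
A good policy must therefore reject rarely and keep the share of V-jobs near $\theta$ at all times.

**Lemma 2.** *On this instance:*

*(a) A horizon-free policy has $\min_i\mathbf E\,Y_i(t)\ge t(\frac12-T^{-2})$ for all $t$. Hence $\frac12-T^{-2}\le\mathrm{OPT}^\infty\le\lambda^*=\frac12$.*

*(b) For each $t\le T$, a policy that knows $t$ has $\mathbf E\min_iY_i(t)\ge t/2-1$.*

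Informally, V alone leaves about $\sqrt{C\Lambda}$ spare units, which is enough to absorb its fluctuations. A share $\theta$ of V-jobs leaves only about $\theta\sqrt{C\Lambda}$ spare units, while the fluctuations have the larger order $\sqrt{\theta C}$. Stopping V is also costly, because its short jobs leave first and its longer jobs remain.

### 4.3 Algorithm design

Our policy first uses the discarding rule of [7, 9]. It then switches to $\pi^\circ$, whose realized utilities may drift far from their mean. It controls this drift by *restarting*: it rejects for $d$ slots, which empties the system, and starts an independent copy of $\pi^\circ$.

Subtract $\mu$ from the utility vector of $\pi^\circ$ in slot $t$, divide by $2\sqrt I$, and call the result $\xi_t$. Then $\|\xi_t\|_2\le1$. Let $X_r$ and $X_r'$ be the sums of $\xi_t$ over two consecutive stretches of $2^r$ slots of one copy. For an integer $J\ge1$, put
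$$\Gamma_r=2^{-r}\,\mathbf E[X_r'X_r^{\top}],\qquad B=\Big(\sum_{r=0}^{J-1}\Gamma_r\Gamma_r^\top\Big)^{1/2}.$$
Let $f_1,\dots,f_I$ be an orthonormal eigenbasis of $B$, and let $B^+$ be the pseudoinverse of $B$. We set $\mathrm{sgn}(0)=1$.

**Algorithm 1.**

1. *Slots $1,\dots,Cd$.* Let $x^*$ attain $\lambda^*$, and let $\eta=\min\{1,\sqrt{2\ln(2C)/C}\}$. For type $j$, propose action $k$ with probability $(1-\eta)x^*_{j,k}$, and otherwise reject. Take the proposed action if a unit is free. If $C\ge d$, instead set $\eta=0$ and stay in this step forever.
2. *Epochs of lengths $H=Cd,2Cd,4Cd,\dots$.* Choose $J$ with $2\sqrt{dH}\le2^J<4\sqrt{dH}$, and set $Z=0\in\mathbb R^I$. Repeat the following *round* until the epoch ends.
   - Put $s=-I^{-1/2}\sum_i\mathrm{sgn}(f_i^\top Z)f_i$ and $u_r=\Gamma_r^\top B^+s$.
   - For each $r=0,\dots,J-1$, do the following. Restart, run for $2^r$ slots, and let $U_r$ be the sum of $\xi$ over them. With probability $\frac12(1+2^{-r}u_r^\top U_r)$ keep the current copy, and otherwise restart. Run for $2^r$ more slots, with sum $U'_r$.
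   - Add $\sum_r(U_r+U_r')$ to $Z$. Reject until the round has lasted exactly $2(2^J-1)+2Jd$ slots.

The probabilities are valid because $\sum_r\|u_r\|^2=s^\top B^+B^2B^+s\le1$. The idea is that a large variance in some direction can come only from correlation between past and future. That same correlation lets a selective restart steer the sum.

## 5 Main Theoretical Results and Analysis

### 5.1 Main results

Write $\Psi=\min\{T/\sqrt C,\sqrt{dT}\}$.

**Theorem 1.** *For every $\varepsilon\in(0,1/3]$ there are $c,c'>0$ with the following property. If (1) holds, there is an instance with capacity $C$, durations at most $d$, one request type, two actions and two utility types, on which every policy has*
$$\mathrm{Reg}(T)\ge c\,\Psi/\ln^2T.$$
*Moreover, for every policy there is a $t\le T$ such that*
$$\mathbf P\Big(\min_iY_i(t)\le t\cdot\mathrm{OPT}^\infty-c\,\Psi/\ln^2T\Big)\ge\frac1{20}.$$

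Duplicating a utility type extends the theorem to every $I\ge2$.

**Theorem 2.** *On every instance with known distributions, and for all $T\ge2$, Algorithm 1 has*
$$\mathrm{Reg}(T)=\begin{cases}O\big(T\sqrt{\log(2C)/C}+\sqrt{T\log(2I)}\big),&T\le Cd,\\[2pt] O\big(I^{3/2}\sqrt{dT}\,\log T\big),&T>Cd.\end{cases}$$
*If $C\ge d$, it has $\mathrm{Reg}(T)=O(\sqrt{T\log(2I)})$. The hidden constants are absolute.*

The two terms of $\Psi$ cross at $T=Cd$, and $\sqrt T\le\Psi$ under (1). So for fixed $I$, the theorems match up to logarithmic factors throughout (1).

### 5.2 Proof of Theorem 1

If $d>2T/\sqrt C$, replace $d$ by $\lfloor2T/\sqrt C\rfloor\ge2C$. This preserves (1) and the value of $\Psi$. We may therefore use the instance of Section 4.2 with $d\le2T/\sqrt C$. Fix a policy, and let it reject after slot $T$. The lemmas below are proved in Appendix A.

**Blocks.** Block $n$ consists of the slots $(n-1)\Delta+1,\dots,n\Delta$. Let $S_n,M_n,G_n$ count the short, medium and long V-jobs started in block $n$, and let $\beta_n$ be their sum. All counts vanish for $n\le0$. Define
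$$Q_n=\sum_{i=2}^{h+1}G_{n-i},\qquad v_n=S_n+S_{n-1}-M_{n-2}-Q_n,\qquad v_n^-=\max\{-v_n,0\}.$$
Thus $v_n$ is the number of units released early minus the number held late, compared with duration $C$.

For any sequence, write $x(a,b]=\sum_{a<n\le b}x_n$. Let $n_0=\lfloor(T-C)/\Delta\rfloor$, so that $n_0\Delta\ge T/2$. The capacity constraint enters only through the next lemma.

**Lemma 3.** *Always $Q_n\le C$, and $L(T)\ge\frac\varepsilon3\,v^-(0,n_0]$.*

**A potential function.** The controller sees each duration at once, so it might try to cancel fluctuations through its later choices. We identify a combination of fluctuations that it cannot steer.

For $z\in(-1,0)$ we have $0<\sum_{i=2}^{h+1}z^i\le z^2$. Hence the polynomial
$$p(1+z-z^2)-q\sum_{i=2}^{h+1}z^i$$
is negative at $z=-2/3$ and at least $(p-q)/4>0$ at $z=-1/2$. Fix a root $z\in(-2/3,-1/2)$. Give each V-job two marks:

| Mark | short | medium | long |
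|---|---|---|---|
| $\zeta$ | $1+z$ | $-z^2$ | $-\sum_{i=2}^{h+1}z^i$ |
| $\chi$ | $-2$ | $1$ | $(1+\gamma)h$ |

Both marks have mean zero, and
$$|\zeta|\le\tfrac12,\qquad \mathbf E\zeta^2\ge\tfrac13\big(\tfrac19+\tfrac1{16}\big)>\tfrac1{18},\qquad|\chi|\le2h,\qquad\mathbf E\chi^2\le\tfrac52+h. \tag{4}$$

Let $v^{(n)}_r$ be the value of $v_r$ when all counts of blocks after $n$ are set to zero. Define
$$P_n=\sum_{i\ge1}z^{i-1}v^{(n)}_{n+i},\qquad W_n=\sum_{i=0}^h\min\{h,h+1-i\}\,G_{n-i},$$
$$w_n=-S_n+M_n+M_{n-1}+(1+\gamma)W_n,\qquad\Phi_n=w_n+|zP_n|.$$
Let $y_n$ and $\chi_n$ be the sums of the marks $\zeta$ and $\chi$ over the V-jobs of block $n$. Comparing the coefficients of the counts gives
$$zP_n=P_{n-1}+y_n-v_n,\qquad w_n-w_{n-1}=v_n-\gamma Q_n+\chi_n. \tag{5}$$

The first recursion is unstable because $|z|<1$. The controller's choices do not affect the mean of $y_n$, so this noise has to be absorbed by $v_n$. A negative $v_n$ forces rejections. A positive $v_n$ increases $w_n$, which measures the outstanding late work.

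Call block $n$ *heavy* if $Q_n>m$, and *light* otherwise. The next lemma shows that over light blocks the potential tends to rise, unless the policy rejects.

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $0.9$ on which the following hold for all $0\le a\le b\le n_0$.*

*(a) $h\,G(a,b]\le\beta(a,b]+10h\Lambda$ and $\beta(a,b]\le10\,Q(a,b]+21hC$.*

*(b) $W_a-m/100\le\Phi_a\le2(\beta_a+\beta_{a-1})+4h\sum_{i=0}^hG_{a-i}$.*

*(c) If $(a,b]$ contains at most $h+1$ heavy blocks, then*
$$3\,v^-(a,b]\ \ge\ \Phi_a-\Phi_b+2\gamma\sum_{\substack{a<n\le b\\ n\text{ light}}}Q_n-\frac{hm}{100}.$$

**Every balanced window is costly.** Let $\ell\ge10^5h/\gamma$ be an integer. A *window* is an interval of blocks $(u,u+3\ell]\subseteq(0,n_0]$. It is *balanced* if
$$\beta(u,u+3\ell]\le4\theta\Delta\ell\qquad\text{and}\qquad\beta(u+\ell,u+2\ell]\ge\theta\Delta\ell/2.$$
We claim that on $\mathcal G$, every balanced window satisfies
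$$v^-(u,u+3\ell]\ge hm/15. \tag{6}$$

Sum the upper bound in (b) over the last third of the window. By (a) and $h+1\le\ell$, the sum is at most $12h\,\beta(u,u+3\ell]+80h^2\Lambda$. So, by (2), some block $b$ in the last third has
$$\Phi_b\le48h\theta\Delta+80h\Lambda\le hm/50.$$

*Case 1: some block in $(u+\ell,b]$ is heavy.* Let $n$ be the last such block. More than $m$ long jobs started in the $h$ blocks $n-h-1,\dots,n-2$. Among these blocks, some run of at most $\lceil h/2\rceil$ consecutive ones contains at least $m/2$ of those jobs. Let $a\ge u$ be the last block of this run.

Each long job in the run has weight at least $h/2$ in $W_a$, so $W_a\ge hm/4$. The heavy blocks of $(a,b]$ lie in $(a,n]$, so there are at most $h+1$ of them. Parts (b) and (c) give
$$3v^-(a,b]\ge hm\big(\tfrac14-\tfrac1{100}-\tfrac1{50}-\tfrac1{100}\big)\ge hm/5.$$

*Case 2: all blocks in $(u+\ell,b]$ are light.* Take $a=u+\ell$. Then $\Phi_a\ge-m/100$ by (b). Using (a), balance, the bound $\ell\ge10^5h/\gamma$ and (2),
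$$2\gamma\,Q(a,a+\ell]\ge\frac\gamma5\Big(\frac{m\ell}{10^4}-21hC\Big)\ge2hm-O(h\sqrt{C\Lambda})\ge hm.$$
Part (c) again gives $3v^-(a,b]\ge hm/5$. This proves (6).

**Counting windows.** Let $R=c_1\Psi/\Lambda^2$ for a small constant $c_1\le1$. Suppose that $\mathbf P(\mathrm{Gap}(t)>R)\le1/20$ for every $t\le T$. Set
$$\ell=\Big\lceil\max\Big\{\frac{10^5h}\gamma,\frac{8R}{\theta\Delta}\Big\}\Big\rceil,\qquad\text{so that}\qquad \ell\Delta=O\big(d\sqrt{C/\Lambda}+R\Lambda^2\big).$$
Since $d\le2T/\sqrt C$, this is $O(T/\sqrt\Lambda+T/\sqrt C)$, which is at most $T/6$ for large $c'$. Hence $(0,n_0]$ contains $\lfloor n_0/(3\ell)\rfloor\ge T/(12\ell\Delta)$ disjoint windows.

By (3) and $\theta\Delta\ell\ge8R$, a window is balanced if $\mathrm{Gap}\le R$ at the four endpoints of its thirds. Each window is therefore balanced with probability at least $4/5$. By Markov's inequality, at least half of the windows are balanced with probability at least $3/5$.

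With positive probability, this happens together with $\mathcal G$ and $\mathrm{Gap}(T)\le R$. On such an outcome, (3), Lemma 3, (6) and (2) give
$$2R\ge L(T)=\Omega\Big(\frac{T\,hm}{\ell\Delta}\Big)=\Omega\Big(\min\Big\{\frac T{\sqrt C\,\Lambda^{3/2}},\ \frac{dT}{R\Lambda^4}\Big\}\Big)=\Omega(R/c_1).$$
This is a contradiction when $c_1=c_1(\varepsilon)$ is small enough.

Thus $\mathbf P(\mathrm{Gap}(t)>R)>1/20$ for some $t\le T$. As $\mathrm{Gap}(t)\ge0$, we also have $\mathbf E\,\mathrm{Gap}(t)\ge R/20$. Lemma 2 gives $t\cdot\mathrm{OPT}^\infty\ge t/2-1/T$, and $1/T\le R/40$ for large $c'$. Both statements follow with $c=c_1/40$. ∎

## 6 Consequences for Competitive Guarantees

The ratio $d/C$ bounds the factor by which the system can be overloaded. Let $\mathcal R_\rho(T)$ be the supremum of $\inf_\pi\mathrm{Reg}(T)$ over all instances with two utility types and $d\le\rho C$. The policy may depend on the instance.

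**Corollary 1.** *If $0<\rho\le1$, then $\mathcal R_\rho(T)=\Theta(\sqrt T)$. If $\rho\ge1+\varepsilon$ and $T/\rho$ exceeds a large multiple of $\log^{10}T$, then*
$$\Omega\big(\rho^{1/4}T^{3/4}/\log^2T\big)\le\mathcal R_\rho(T)\le O\big(\rho^{1/4}T^{3/4}\log T\big),$$
*with constants depending only on $\varepsilon$.*

*Proof.* For $\rho\le1$, the upper bound is in Theorem 2. For the lower bound, take a single action of duration $1$ that yields $(1,0)$ or $(0,1)$ with equal probability. Accepting every request is optimal, and it gives $\mathbf E\min_iY_i(T)=T/2-\Theta(\sqrt T)$.

For $\rho\ge1+\varepsilon$, apply Theorem 1 with $\varepsilon/2$, $C=\lfloor\sqrt{T/\rho}\rfloor$ and $d=\lfloor\rho C\rfloor$. For the upper bound, apply Theorem 2. If $T\le Cd$, then $C\ge\sqrt{T/\rho}$. If $T>Cd$, then $d\le\sqrt{\rho T}$. ∎

**Corollary 2.** *Let $T=Cd$, assume (1), and let $\alpha\in(0,1]$. Suppose that a policy on the instance of Theorem 1 satisfies*
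$$\mathbf E\min_iY_i(t)\ge\alpha\,t\cdot\mathrm{OPT}^*(t)-g\qquad\text{for all }t\le T.$$
*Then*
$$\alpha\le1-\frac c{2\sqrt C\ln^2T}\qquad\text{or}\qquad g\ge\frac{c\sqrt{dT}}{2\ln^2T}.$$

*Proof.* By Lemma 1, $\mathrm{Reg}(T)\le(1-\alpha)T+g$. Apply Theorem 1, in which $\Psi=T/\sqrt C=\sqrt{dT}$. ∎

On the same instance, Step 1 of Algorithm 1 achieves $\alpha=1-O(\sqrt{\log C/C})$ with $g=O(\sqrt T)$; see (9) below. So for realized fairness, the ratio of [9] is optimal up to logarithmic factors among guarantees whose additive term is $O(\sqrt T)$ uniformly in $d$.

## 7 Conclusion

With reusable resources and an unknown horizon, realized fairness has a cost that remains when learning and the fluid gap are both absent. For known distributions and a fixed number of utility types, we determined this cost up to logarithmic factors in the range (1). Our constants are large and are not optimized. The ranges $T<C^{3/2}$ and $C<c'\log^5T$ remain open. It is also open whether the upper bound can be attained efficiently, or with unknown distributions.

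## A Proofs

We use the Azuma–Hoeffding inequality and two other standard bounds. First, if $X$ is a sum of independent indicators with $\mathbf EX\le C-x$ and $x>0$, Bernstein's inequality gives
$$\mathbf P(X\ge C)\le e^{-x^2/(2C)}. \tag{7}$$
Second, let $X_s$ be finitely many martingale differences with $|X_s|\le1/\lambda$ and conditional variances $V_s$. Then
$$\mathbf P\Big(\sum X_s\ge\lambda\sum V_s+x/\lambda\Big)\le e^{-x}. \tag{8}$$
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so $\exp(\lambda\sum X_s-\lambda^2\sum V_s)$ is a supermartingale.

### A.1 Proof of Lemma 1

Let the state $s_t$ be the multiset of remaining durations at the start of slot $t$. There are finitely many states. Take horizons tending to infinity, with policies whose values tend to $\mathrm{OPT}^\infty$. Along a subsequence, their expected frequencies of (state, type, action) converge to a law $\nu(s,j,k)$, where rejection counts as an action.

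The law $\nu$ is supported on feasible actions and satisfies $\sum_k\nu(s,j,k)=\nu(s)p_j$. It gives every utility type a mean of at least $\mathrm{OPT}^\infty$. Over $T$ slots, the frequencies of $s_t$ and $s_{t+1}$ differ by at most $1/T$. Hence $\nu(s)$ is invariant under the rule $\nu(k\mid s,j)$.

The policy $\pi^\circ$ draws a fictitious initial state from $\nu$ and follows this rule as if the fictitious jobs were present. The real jobs form a subset of the simulated jobs, so the policy is feasible. Its utilities are stationary, and so $\mathrm{OPT}^*(T)\ge\mathrm{OPT}^\infty$.

Repeating a policy for horizon $T$, with $d$ rejections between runs, shows that $\mathrm{OPT}^\infty\ge\frac T{T+d}\mathrm{OPT}^*(T)$. Since $\mathrm{OPT}^\infty\le1$, this gives $\mathrm{OPT}^*(T)\le\mathrm{OPT}^\infty+d/T$. Rejecting everything gives $\mathrm{OPT}^\infty\ge0$. Letting $T\to\infty$ in [9, Lemma 1] gives $\mathrm{OPT}^\infty\le\lambda^*$. ∎

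### A.2 Proof of Lemma 2

A V-job has mean duration
$$C-\gamma hq\Delta\le C-\gamma\varepsilon C/10=C-2\sqrt{C\Lambda}.$$
Draw a V-duration $D_s$ for every slot in advance. At the start of slot $t$, at most $\sum_{s<t}\mathbf 1\{D_s>t-s\}$ V-jobs are in service. This sum has mean at most $\mathbf ED_s$. By (7), it reaches $C$ with probability at most $T^{-2}$.

(a) With probability $\theta$, use V whenever a unit is free. Otherwise always use F, which never blocks. Without blocking, each utility would have mean $1/2$ per slot, and blocking removes at most $T^{-2}$ of this. The mixture with $x_{\mathrm V}=\theta$ and $x_{\mathrm F}=1-\theta$ is feasible in the steady-state program. The two utilities sum to at most $1$, so $\lambda^*=1/2$.

(b) Use F for $t-\lfloor\theta t\rfloor$ slots and V afterwards. While an F-job remains at the start of a slot, all jobs in service began in the preceding $C-1$ slots, so a unit is free. After that, only V-jobs remain. Thus $\mathbf EL(t)\le1/T$. Since $N(t)=\lfloor\theta t\rfloor-L(t)$, the identity in (3) gives $\mathrm{Gap}(t)\le\frac12+\frac32L(t)$. ∎

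### A.3 Proof of Lemma 3

We have $Q_1=0$ and $v_1\ge0$. For $n\ge2$, consider the slot $\tau=C+(n-2)\Delta$. A job of duration $C+i\Delta$ that has started by slot $\tau$ occupies that slot exactly when it started in block $n-1-i$ or later.

Let $L_n$ count the rejections in the $C$ slots $(n-2)\Delta+1,\dots,\tau$. These slots contain blocks $n-1$ and $n$. All $C-L_n$ jobs started in them occupy $\tau$, except the short jobs of those two blocks. The earlier jobs that occupy $\tau$ are the $M_{n-2}$ medium jobs and the $Q_n$ long jobs.

The occupancy at $\tau$ is therefore $C-L_n-v_n$. It cannot exceed $C$, so $v_n^-\le L_n$ and $Q_n\le C$. For $n\le n_0$ we have $\tau\le T$. Each rejection is counted by at most $\lceil C/\Delta\rceil\le3/\varepsilon$ of the $L_n$. ∎

### A.4 Proof of Lemma 4

*A pathwise inequality.* Put $\kappa=(1+|z|)/2$. For all real $P$ and $y$,
$$|P+y|-|z||P|\ \ge\ \tfrac{1-|z|}2\,|y|+\kappa\,\mathrm{sgn}(P)\,y.$$
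By symmetry we may assume $P\ge0$. If $y\ge0$, the right side is $y$ and the claim is clear. If $y<0$, the right side is $|z|y$, and the claim follows from $|P+y|\ge|z|(P+y)$.

By (5), $|zP_n|\ge|P_{n-1}+y_n|-|v_n|$. Since $|z|\le2/3$ and $v_n-|v_n|=-2v_n^-$, we obtain
$$\Phi_n-\Phi_{n-1}\ge\tfrac16|y_n|-\gamma Q_n-2v_n^-+\chi_n+\kappa\,\mathrm{sgn}(P_{n-1})\,y_n.$$

Let $\varphi(x)=x^2/(2A)$ for $|x|\le A$, and $\varphi(x)=|x|-A/2$ otherwise. This function is convex and $1$-Lipschitz, and $0\le\varphi(x)\le|x|$.

Consider a V-job of block $n$, and let $x$ be the sum of the earlier marks $\zeta$ in that block. Put $\delta=\varphi(x+\zeta)-\varphi(x)$, and let $\bar\delta$ be its mean given the history and the action. Convexity gives $\bar\delta\ge0$. If $|x|\le A/2$, then by (4),
$$\frac{\bar\delta}6=\frac{\mathbf E\zeta^2}{12A}\ge8\gamma.$$
Assign to the job the martingale difference
$$X=\chi+\kappa\,\mathrm{sgn}(P_{n-1})\,\zeta+(\delta-\bar\delta)/6,$$
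and assign $0$ to slots without a V-job. We have $|X-\chi|\le1$. So by (4), $|X|\le3h$ and the conditional variance of $X$ is at most $9h$.

Let $X_n$ be the sum of $X$ over block $n$. The values $\delta$ in the block sum to $\varphi(y_n)\le|y_n|$. Therefore
$$\Phi_n-\Phi_{n-1}\ge\sum_{\text{V-jobs of block }n}\frac{\bar\delta}6-\gamma Q_n-2v_n^-+X_n.$$

*The event $\mathcal G$.* We require the following for all $n\le n_0$ and all $0\le a<b\le n_0$.

1. In block $n$, all partial sums of the first $\min\{\beta_n,m\}$ marks $\zeta$ are at most $A/2$ in absolute value.
2. $|S_n-M_n|\le\sqrt{10\Delta\Lambda}$.
3. $|G(a,b]-q\beta(a,b]|\le\frac q2\beta(a,b]+10\Lambda$.
4. $X(a,b]\ge-\frac\gamma{10}\beta(a,b]-450h\Lambda/\gamma$.

The outcomes of the successive V-jobs of a block may be drawn in advance as an i.i.d. sequence. By the maximal form of Azuma–Hoeffding, item 1 fails for a given $n$ with probability at most $2e^{-A^2/(2m)}\le2T^{-5}$. The same inequality bounds the failure probability of item 2 by $2T^{-5}$.

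Items 3 and 4 follow from (8) with $x=5\Lambda$, taking $\lambda=1/2$ and $\lambda=\gamma/(90h)$ respectively. A union bound gives $\mathbf P(\mathcal G)\ge1-8T^{-3}\ge0.9$.

*Part (a).* Item 3 and $q\le1/(2h)$ give the first inequality. Item 3 and $q\ge1/(5h)$ give $\beta(a,b]\le10hG(a,b]+100h\Lambda$. Each long job of $(a,b]$ is counted in $Q_n$ for $h$ values of $n\in(a,b+h+1]$. By Lemma 3,
$$hG(a,b]\le Q(a,b]+(h+1)C.$$
The second inequality follows, since $100\Lambda\le C$.

*Part (b).* We have $\Phi_a\ge W_a+M_a-S_a$, so item 2 and (2) give the lower bound. Since $\sum_{i\ge1}|z|^i\le2$,
$$|zP_a|\le S_a+M_a+M_{a-1}+2\sum_{i=0}^hG_{a-i}.$$
Adding $w_a$, in which $(1+\gamma)W_a\le2h\sum_{i=0}^hG_{a-i}$, gives the upper bound.

*Part (c).* By item 1, the values $\bar\delta/6$ in block $n$ sum to at least $8\gamma\min\{\beta_n,m\}$. The definition of $v_n$ gives $Q_n\le\beta_n+\beta_{n-1}+v_n^-$. Hence
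$$\sum_{a<n\le b}\min\{Q_n,m\}\le2\sum_{a<n\le b}\min\{\beta_n,m\}+m+v^-(a,b].$$
Item 4 and part (a) give $X(a,b]\ge-\gamma Q(a,b]-O(h\sqrt{C\Lambda})$. Summing the increments of $\Phi$ and using $4\gamma\le1$ yields
$$\Phi_b-\Phi_a+3v^-(a,b]\ge\gamma\sum_{a<n\le b}\big(4\min\{Q_n,m\}-2Q_n\big)-O(h\sqrt{C\Lambda}).$$
A light block contributes $2\gamma Q_n$ to the right side. The heavy blocks together contribute at least $-2\gamma(h+1)C=-O(h\sqrt{C\Lambda})$. By (2), the total error is at most $hm/100$ for large $c'$. ∎

### A.5 Proof of Theorem 2

*Step 1 of the algorithm.* Count a proposed rejection as duration $0$. The proposed durations are then i.i.d. with mean at most $(1-\eta)C$. If $0<\eta<1$, then (7), applied as in A.2, shows that each slot finds all units busy with probability at most $1/(2C)$. If $\eta=1$ or $C\ge d$, this never happens.

A proposal has mean utility at least $(1-\eta)\lambda^*\ge0$ in every coordinate. So $Y_i(t)$ is at least $(1-\eta)\lambda^*$ times the number of slots with a free unit, plus a martingale with increments bounded by $2$. The sub-Gaussian bound on the maximum of $I$ such martingales gives
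$$\mathbf E\min_iY_i(t)\ge(1-\eta)\Big(1-\frac1{2C}\Big)\lambda^*t-2\sqrt{2t\ln(2I)}. \tag{9}$$
The factor $1-1/(2C)$ is absent when $C\ge d$. Since $\mathrm{OPT}^\infty\le\lambda^*\le1$, this proves the cases $T\le Cd$ and $C\ge d$.

*Drift in one round.* Fix an epoch of length $H$, and condition on the history before a round. A fresh copy has mean zero, so
$$\mathbf E[U_r+U_r']=\mathbf E\big[\tfrac12(1+2^{-r}u_r^\top X_r)X_r'\big]=\tfrac12\Gamma_ru_r.$$
The mean increment of $Z$ is therefore $\frac12B^2B^+s=\frac12Bs$.

Fix an eigenvector $f=f_i$ with eigenvalue $b$, and let $\delta$ be the increment of $f^\top Z$. Then $|\delta|\le2^{J+1}$ and
$$\mathbf E\delta=-a\,\mathrm{sgn}(f^\top Z),\qquad\text{where } a=\frac b{2\sqrt I}.$$
In particular, $a\le2^{J+1}$.

*Variance in one round.* Put $\sigma_r^2=2^{-r}\mathbf E(f^\top X_r)^2$. Stationarity gives $\sigma_{r+1}^2=\sigma_r^2+f^\top\Gamma_rf$. Since $\sum_r\|\Gamma_r^\top f\|^2=b^2$, the Cauchy–Schwarz inequality gives
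$$\sigma_r^2\le\sigma_0^2+\sqrt J\,b\qquad\text{for } r<J.$$
We have $\mathbf E(f^\top U_r)^2=2^r\sigma_r^2$. Bounding the kept and restarted cases separately gives $\mathbf E(f^\top U'_r)^2\le2\cdot2^r\sigma_r^2$. Also $(1+\sqrt2)\sum_{r<J}2^{r/2}\le6\cdot2^{J/2}$. Minkowski's inequality now yields
$$\mathbf E\delta^2\le v+Ka,\qquad\text{where } v=36\cdot2^J\sigma_0^2\ \text{ and }\ K=72\cdot2^J\sqrt{IJ}.$$

*Many rounds.* Let $\lambda=1/(2K+6\sigma_0\sqrt H)$, so that $|\lambda\delta|\le1$, $\lambda a\le1$ and $\lambda K\le1/2$. For $|y|\le1$ and all $x$,
$$\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x,\qquad|\sinh x|\ge\cosh x-1.$$
Let $F_k$ be the mean of $\cosh(\lambda f^\top Z)$ after $k$ rounds. These inequalities give
$$F_{k+1}\le(1+\lambda^2v-\lambda a/2)F_k+\lambda a.$$
Since $F_0=1$, induction gives $F_k\le2(1+\lambda^2v)^k$.

An epoch has at most $H/2^J$ complete rounds, so $F_k\le2e$ throughout it. Hence $\mathbf E(f^\top Z)^2=O(K^2+H\sigma_0^2)$. The values $\sigma_0^2$ sum to at most $1$ over the eigenbasis, and so
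$$\mathbf E\|Z\|_2=O\big(\sqrt I\,K+\sqrt H\big).$$

*Adding the losses.* Rounds have a fixed length, so the number completed by a given slot is deterministic. At any slot of the epoch, the shortfall against $\mathrm{OPT}^\infty$ within that epoch has three parts:

- The deviations in complete rounds cost at most $2\sqrt I\,\mathbf E\|Z\|_2$.
- The waiting slots in complete rounds cost at most $2Jd\,H/2^J$.
- The unfinished round costs $O(2^J+Jd)$.

Since $2^J=\Theta(\sqrt{dH})$ and $d\le H$, the total is $O(I^{3/2}\sqrt{dH}\log(2H))$.

The minimum over utility types is superadditive, so these bounds add over epochs. Every epoch begun by slot $T$ has $H\le T$, and the lengths double. The sum is therefore $O(I^{3/2}\sqrt{dT}\log T)$. When $T>Cd$, this also dominates the loss in (9) over the first $Cd$ slots. ∎
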